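\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Proof of Safe Circumnavigation Under the Bhati--Vaishnavi--Jain Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that monitors a hostile target must settle into an orbit without first coming too close. Bhati, Vaishnavi, and Jain designed a switched range and range-rate controller for this task, for a constant-speed unicycle and a stationary target. Their main theorem asserts safety and convergence when the design radii satisfy certain inequalities, the barrier parameter does not exceed an explicit threshold, and the initial state lies within the barrier. This paper gives a short, self-contained proof of that theorem. We extend the underlying energy function to the disk in which the control is switched off, so that safety follows from its monotonicity. Convergence follows by integrating one differential inequality. The proof needs no barrier Lyapunov lemma, no invariance principle, and no count of the switches, and it avoids an invalid estimate in the original argument. It also removes one of the conditions on the radii and gives exponential convergence from the same initial states.
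\end{abstract}

\section{Introduction}
Orbiting an object is a natural way for a vehicle to keep it under observation. When satellite positioning is unavailable, the orbit must be reached using local measurements, such as the distance to the object \cite{shames,cao2013,cao2015}. When the object is dangerous, the transient matters as well, because one close pass may end the mission. A controller for this setting therefore needs both a convergence guarantee and a lower bound on the range.

Cao \emph{et al.} \cite{cao2013} and Cao \cite{cao2015} steer a unicycle by range and range-rate feedback outside a circle around the target, and let it travel straight inside. They show that the vehicle enters this circle at most once, and then apply a Lyapunov argument to the remaining motion. Bhati, Vaishnavi, and Jain \cite{bvj} combine the Lyapunov function of \cite{cao2015} with the logarithmic barrier Lyapunov function (BLF) of \cite{tee}, obtaining a controller that also keeps the robot out of a smaller safety circle. Later safe designs \cite{dynamic,singh} use different controllers.

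However, under the controller of \cite{bvj} the robot may cross the uncontrolled disk repeatedly, and this complicates the analysis. The only proof of the main result \cite[Theorem~4]{bvj} known to us is the original one. It derives safety from a BLF invariance lemma, Shafer's inequality, logarithmic inequalities, and the geometry of chords. It then argues that the crossings eventually stop, and finishes with LaSalle's principle. The estimate used to stop the crossings is not valid (see Remark~\ref{rem_gap}).

\emph{Main Features and Contributions:} We prove \cite[Theorem~4]{bvj} for all the gains, barrier parameters, and initial states that it allows, and without its hypothesis $r_a^2>r_dr_s$ on the radii (Theorem~\ref{thm_main}). The proof differentiates two functions: (i) an energy $E$, defined on both sides of the switching circle, whose monotonicity gives safety, and (ii) a product $J$ of range and bearing errors, whose boundedness forces $E\to0$. Entry and exit times play no role. Under the same hypotheses, the resulting estimate also gives an exponential rate (Corollary~\ref{cor_rate}).

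Outside the switching circle, $E$ is Cao's Lyapunov function \cite{cao2015}. Its extension to the inside builds on the observation in \cite{bvj} that this function takes equal values at the two ends of a chord. Pairing an energy with a product of position and velocity is a classical device for damped oscillators and wave equations \cite{haraux,pucci,komornik}. What we add is the extension itself, and the clipping of the range in $J$ that makes this device work across the undamped disk.

\emph{Preliminaries:} Since the feedback is discontinuous, a \emph{solution} means a locally absolutely continuous curve that satisfies the closed-loop equations almost everywhere (a.e.). This includes all continuous, piecewise $C^1$ trajectories. A solution is \emph{maximal} if it cannot be continued forward in time. Our statements hold for every solution, so uniqueness is not needed. Besides calculus, we use only the Cauchy--Schwarz inequality and Peano's theorem, which states that a continuous vector field on an open set has a local $C^1$ solution through each point.

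\section{System Description and Problem Formulation}

\subsection{System Description}
A unicycle moves with constant speed $V>0$ and turn rate $\Omega$. Let $r>0$ be its distance from a stationary target, and let $\theta$ be the angle from the line of sight to its heading. Then
\begin{equation}\label{model}
\dot r=-V\cos\theta,\qquad \dot\theta=\Omega+\frac{V\sin\theta}{r}.
\end{equation}
The desired orbit, the auxiliary (switching) circle, and the safety circle are centered at the target and have radii $r_d$, $r_a$, and $r_s$. The following is assumed throughout.

\begin{assumption}\label{ass}
The radii satisfy $0<r_s<r_a<r_d<r_a+r_s$.
\end{assumption}

These are conditions (i) and (ii) of \cite[Assumption~1]{bvj}. Put $k\triangleq1/\sqrt{r_d^2-r_a^2}$ and, for $r\ge r_a$,
\begin{align}
\phi(r)&\triangleq\int_{r_d}^{r}\Big(k\sqrt{1-r_a^2/\sigma^2}-\frac1\sigma\Big)\,d\sigma,\label{phi}\\
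\eta(r,\theta)&\triangleq1-\sin\theta+\phi(r).\nonumber
\end{align}
The controller of \cite{bvj} has a gain $\kappa>0$ and a barrier parameter $\delta>0$. It sets $\Omega=0$ for $r<r_a$ and, for $r\ge r_a$,
\begin{equation}\label{control}
\Omega=\frac Vr(1-\sin\theta)-kV\sqrt{1-\frac{r_a^2}{r^2}}+\frac{\kappa\cos\theta}{\delta^2-\eta^2}.
\end{equation}
As long as $\theta\in(0,\pi)$, we have $\theta=\cos^{-1}(-\dot r/V)$, so only $r$ and $\dot r$ need to be measured.

\subsection{Problem Formulation}
With $\beta\triangleq\sqrt{r_d^2-r_a^2}/r_a$, the threshold for $\delta$ and the set of initial states in \cite{bvj} are
\begin{align*}
\Delta&\triangleq\frac{\tan^{-1}\beta}{\beta}+\ln\frac{r_d}{r_a}-\frac{r_s}{r_a},\\
\Theta&\triangleq\{(r,\theta)\in[r_a,\infty)\times(0,\pi)\mid\eta(r,\theta)<\delta\}.
\end{align*}

\begin{problem}\label{problem}
Let $\kappa>0$, $0<\delta\le\Delta$, and $(r(0),\theta(0))\in\Theta$. Prove the assertion of \cite[Theorem~4]{bvj}: in closed loop, $r(t)\ge r_s$ for all $t\ge0$, and $(r(t),\theta(t))\to(r_d,\pi/2)$ as $t\to\infty$.
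\end{problem}

\section{Solution Approach and Energy Identity}

\subsection{Solution Approach}
Introduce the clipped range $\rho\triangleq\max\{r,r_a\}$ and the two locally Lipschitz functions
\begin{align}
E&\triangleq\Big(1-\frac r\rho\sin\theta\Big)+\phi(\rho),\label{E}\\
J&\triangleq(\rho-r_d)\Big(\theta-\frac\pi2\Big).\label{J}
\end{align}
For $r\ge r_a$ we have $E=\eta$, so $\Theta$ is contained in the open set
\[
\mathcal D\triangleq\{(r,\theta)\in(0,\infty)\times(0,\pi)\mid E<\delta\}.
\]
Wherever $E<\delta$, put $c\triangleq\kappa/(\delta^2-E^2)$. Inserting the control into \eqref{model} gives
\begin{equation}\label{loop}
\dot r=-V\cos\theta,\quad
\dot\theta=\begin{cases}-V\phi'(r)+c\cos\theta,&r\ge r_a,\\ V\sin\theta/r,&r<r_a.\end{cases}
\end{equation}
Thus the outer dynamics are those of a damped oscillator with potential $\phi$.

The integrand $\phi'$ in \eqref{phi} is continuous, strictly increasing, and zero at $r_d$. Hence $\phi$ vanishes only at $r_d$, tends to infinity with $r$, and satisfies
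\begin{equation}\label{convex}
0\le\phi(r)\le(r-r_d)\phi'(r),\qquad r\ge r_a.
\end{equation}
Both summands in \eqref{E} are therefore nonnegative, and $c>0$. Moreover, the only zero of $E$ in $\mathcal D$ is $(r_d,\pi/2)$.

\subsection{Energy Identity}
Along a solution, $\rho$, $E$, and $J$ are locally absolutely continuous. If $r(t)<r_a$, then $\dot\rho(t)=0$. If $r(t)\ge r_a$, then the nonnegative function $\rho-r$ has a minimum at $t$, so $\dot\rho=\dot r$ at almost all such times. We may therefore differentiate separately in the two cases of \eqref{loop}, putting $\rho=r$ in the first and $\rho=r_a$ in the second.

\begin{lemma}\label{lem_energy}
Let $\kappa,\delta>0$. Along any solution, at almost every time at which $E<\delta$,
\begin{equation}\label{Edot}
\dot E=\begin{cases}-c\cos^2\theta,&r\ge r_a,\\0,&r<r_a.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
For $r\ge r_a$, \eqref{loop} gives $\dot E=-\dot\theta\cos\theta+\phi'(r)\dot r=-c\cos^2\theta$. For $r<r_a$, it gives $-r_a\dot E=\dot r\sin\theta+r\dot\theta\cos\theta=0$.
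\end{proof}

\section{Role of $\delta$ and Stability Analysis}

\subsection{Role of $\delta$}
The threshold $\Delta$ turns out to be the energy of a straight path that grazes the safety circle. This is why the states of lower energy are safe.

\begin{lemma}\label{lem_sets}
We have $0<\Delta<1$. If $0<\delta\le\Delta$, then every point of $\mathcal D$ satisfies $r>r_s$, and in fact
\begin{equation}\label{safe}
r\sin\theta>r_s\quad\text{if }r<r_a.
\end{equation}
In that case, $\mathcal K_\ell\triangleq\{(r,\theta)\in\mathcal D\mid E\le\ell\}$ is compact for each $\ell<\delta$.
\end{lemma}

\begin{proof}
The integrand in \eqref{phi} has the antiderivative $k[s-r_a\tan^{-1}(s/r_a)]-\ln\sigma$, where $s=\sqrt{\sigma^2-r_a^2}$. Evaluating it at $r_a$ and $r_d$, and using $kr_a=1/\beta$, we get
\[
\Delta=1+\phi(r_a)-r_s/r_a.
\]
Since $\phi'(r_a)=-1/r_a$, \eqref{convex} and Assumption~\ref{ass} give $0\le\phi(r_a)\le(r_d-r_a)/r_a<r_s/r_a<1$. Hence $0<\Delta<1$.

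For $r<r_a$, \eqref{E} now reads $r\sin\theta=r_s+r_a(\Delta-E)$. This proves \eqref{safe}, and so $r>r_s$ on $\mathcal D$. On $\mathcal D$, \eqref{E} also gives $\sin\theta\ge1-E>1-\delta>0$, and $\phi(\rho)\le E<1$, which bounds $r$ from above. Thus $\mathcal D$ lies in a compact subset of $(0,\infty)\times(0,\pi)$, and $\mathcal K_\ell$ is the closed part of that subset on which $E\le\ell$.
\end{proof}

\subsection{Stability Analysis}
The next theorem solves Problem~\ref{problem}.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass} hold, and let $\kappa>0$ and $0<\delta\le\Delta$. From each initial state in $\mathcal D$, and in particular from each one in $\Theta$, the closed loop has a solution. Every maximal solution from such a state is defined on $[0,\infty)$ and satisfies:
\begin{enumerate}
\item[(a)] $r(t)>r_s$ and $\theta(t)\in(0,\pi)$ for all $t\ge0$;
\item[(b)] $r(t)\to r_d$ and $\theta(t)\to\pi/2$ as $t\to\infty$.
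\end{enumerate}
\end{theorem}

\begin{proof}
Write $E(t)$ for the energy along the solution, and let $\mathcal K\triangleq\mathcal K_{E(0)}$.

\emph{Step 1 (safety):} By \eqref{Edot}, a solution stays in $\mathcal K$ for as long as it stays in $\mathcal D$. Since $\mathcal K$ is a compact subset of the open set $\mathcal D$, the solution never leaves $\mathcal K$. Lemma~\ref{lem_sets} gives (a) on its interval of definition.

\emph{Step 2 (existence):} A local solution starts at each point of $\mathcal D$. Off $r=r_a$, the vector field is smooth. If $r=r_a$ and $\theta<\pi/2$, follow the inner equations, for which $\dot r<0$. If $r=r_a$ and $\theta\ge\pi/2$, apply Peano's theorem to the outer equations with $\phi'(\rho)$ in place of $\phi'(r)$. Since $\dot\theta=V/r_a>0$ at $(r_a,\pi/2)$, that solution has $\theta>\pi/2$, and hence $r>r_a$, for small $t>0$, so it solves \eqref{loop}. Finally, \eqref{loop} is bounded on $\mathcal K$. A solution on a bounded time interval therefore has a limit in $\mathcal K$, from which it can be continued.

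\emph{Step 3 (convergence):} For $r<r_a$, \eqref{loop} and \eqref{safe} give
\[
\dot J=-(r_d-r_a)\frac{V\sin\theta}{r}\le-a,\quad a\triangleq\frac{V(r_d-r_a)r_s}{r_a^2}.
\]
For $r\ge r_a$, \eqref{convex} and $1-\sin\theta\le\cos^2\theta$ give $(r-r_d)\phi'(r)\ge E-\cos^2\theta$. Therefore
\begin{align*}
\dot J&=-V(r-r_d)\phi'(r)+\big[V(\tfrac\pi2-\theta)+c(r-r_d)\big]\cos\theta\\
&\le-VE+b\cos\theta,
\end{align*}
where $b\triangleq V\cos\theta+V(\frac\pi2-\theta)+c(\rho-r_d)$. Let $M$ and $B$ be the maxima on $\mathcal K$ of the continuous functions $|J|$ and $|b|/\sqrt c$, respectively. Since $0<a<V$ and $0\le E<1$, the two cases combine with \eqref{Edot} into the single inequality
\begin{equation}\label{key}
\dot J\le-aE+B\sqrt{-\dot E}\qquad\text{a.e.}
\end{equation}
Integrate \eqref{key} over $[0,T]$. As $E$ is nonincreasing and $\int_0^T(-\dot E)\,dt\le E(0)$, the Cauchy--Schwarz inequality yields
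\begin{equation}\label{decay}
aTE(T)\le a\int_0^TE\,dt\le2M+B\sqrt{TE(0)}.
\end{equation}
Hence $E(T)\to0$ as $T\to\infty$. The only zero of $E$ in the compact set $\mathcal K$ is $(r_d,\pi/2)$, and (b) follows.
\end{proof}

The same estimate also gives a rate. This extends the local exponential stability obtained by linearization in \cite[Theorem~5]{bvj}.

\begin{corollary}\label{cor_rate}
Assume the hypotheses of Theorem~\ref{thm_main}, and put $\xi\triangleq(r-r_d,\theta-\pi/2)$. For each $\ell\in(0,\delta)$ there are $C,\lambda>0$ such that every solution starting in $\mathcal K_\ell$ satisfies $\|\xi(t)\|\le C{\rm e}^{-\lambda t}\|\xi(0)\|$ for $t\ge0$.
\end{corollary}

\begin{proof}
On $\mathcal K_\ell$, the function $E$ lies between two positive multiples of $\|\xi\|^2$. Near its minimum $\xi=0$, this holds because $E$ is smooth there with Hessian $\operatorname{diag}(k^2,1)$ at $\xi=0$. Elsewhere it holds by compactness. Since $|\rho-r_d|$ and $|\cos\theta|$ are at most $\|\xi\|$, there is a constant $C_1$ such that $|J|\le C_1E$ and $|b|/\sqrt c\le C_1\sqrt E$ on $\mathcal K_\ell$. So $M\le C_1E(0)$ and $B\le C_1\sqrt{E(0)}$, and \eqref{decay} becomes
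\[
E(T)\le\frac{C_1(2+\sqrt T)}{aT}\,E(0).
\]
Fix $T$ so that the fraction is at most $1/2$. Restarting at $T,2T,\dots$ gives $E(t)\le2^{1-t/T}E(0)$, which implies the claim.
\end{proof}

\begin{remark}
The bounds of \cite[Theorem~1]{bvj} are expressed through the BLF $W=\frac12\ln[\delta^2/(\delta^2-\eta^2)]$. Once $W$ is substituted, they say that, for states in $\Theta$, we have $\dot\eta\le0$, $\eta\le\eta(0)<\delta$, and
\[
|\Omega|\le V\Big(k+\frac1{r_a}\Big)+\frac{\kappa}{\delta^2-\eta(0)^2}.
\]
For every $\delta>0$, the first two follow from Lemma~\ref{lem_energy}. The third then follows by bounding \eqref{control} term by term.
\end{remark}

\begin{remark}\label{rem_gap}
Step~1 of the proof of \cite[Theorem~4]{bvj} uses $\dot\eta\le-\mu$ outside the auxiliary circle, with $\mu=\kappa/(\delta^2-\eta(0)^2)$. The bounds invoked there give $\dot\eta\ge-\mu$ instead, and by \eqref{Edot}, $\dot\eta$ is arbitrarily close to zero near $\theta=\pi/2$. The purpose of that step is to show that the robot eventually stays outside the auxiliary circle. This is true, and here it is a consequence of Theorem~\ref{thm_main}(b).
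\end{remark}

\section{Conclusion and Further Remarks}
The safe circumnavigation theorem of \cite{bvj} follows from the energy identity \eqref{Edot} and the inequality \eqref{key}, both of which hold across the switching circle. The barrier term in the controller enters the proof only as a positive, continuous damping coefficient $c$, which explains why no BLF theory is required.

The result keeps the modeling restrictions of \cite{bvj}: the target is stationary, the speed is constant, and the range and range rate are known exactly. It makes no claim about initial states outside $\mathcal D$. Whether \eqref{key} can be adapted to noisy or estimated range rates is left for future work.

\end{document}
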